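# The Limits of Ex-Post Regret Learning in First-Price Auctions: Attainable Bids and the Time to Learn Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saran and Serrano (2010) show that randomly matched bidders who respond to ex-post regret bid half their valuations in a first-price auction, in the limit where revisions become infinitely rare. We determine how much can be gained by freely choosing the function that maps regrets into switch probabilities. We assume that this function is common to all bidders, is constant over time and has no spikes off the bid grid, and that valuations have a density on $[0,1]$ bounded above and away from zero. Among continuous, strictly increasing bidding functions without overbidding, long-run play can concentrate on exactly two: $v/2$ and $v$. The least number of auctions per bidder needed to bring the bids of all valuation types within $\varepsilon$ of $v/2$, in root mean square and with high probability, is $\exp(\Theta(1/\varepsilon))$ with two bidders and $\exp(\Theta((N/\varepsilon)\ln(1/\varepsilon)))$ with $N\ge3$ bidders, as $\varepsilon\to0$. The lower bounds hold for every population size. An exponential switch function attains them in large populations.

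*Keywords:* Random Matching; Ex-Post Regret Learning; First-Price Auction; Minimax Regret; Speed of Convergence.

*JEL:* C72; C73; D44; D83.

## 1 Introduction

A bidder in a first-price auction can have two kinds of regret. After winning, she may see that a lower bid would also have won. After losing, she may see that a higher bid would have won at a profit. Saran and Serrano (2010) study populations of bidders who switch to a regretted bid with a probability $q(\Delta)$ that depends on the size $\Delta$ of the regret. For a general switch function $q$, the recurrent class of this process is too large to be informative. With $q(\Delta)=\rho^{1/\Delta}$ and $\rho\to0$, however, a bidder with valuation $v$ bids approximately $v/2$, which is the minimax regret bid.

This result concerns one family of switch functions and a limit in which learning comes to a halt. Two questions follow. Could another switch function lead to other bids, such as those of the Bayesian equilibrium? Could another switch function reach $v/2$ in a reasonable time? We answer both for a class of switch functions that contains every nondecreasing one and places no restriction on the shape of $q$ along the bid grid. Valuations are assumed to have a density that is bounded above and away from zero.

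The first answer is that there is almost no freedom. If long-run play concentrates on a continuous, strictly increasing bidding function without overbidding, that function is $v/2$ or $v$. Both can occur, but only $v/2$ can occur if $q$ is nondecreasing. The symmetric Bayesian equilibrium is therefore attainable only with two bidders and uniform valuations, even if $q$ is tailored to the distribution of valuations.

The second answer is that half-value bidding is necessarily slow. Optimize over the switch function, the grid and the population size. The logarithm of the time needed to reach precision $\varepsilon$ is then of order $1/\varepsilon$ with two bidders, and of order $(N/\varepsilon)\ln(1/\varepsilon)$ with $N\ge3$ bidders. Equivalently, the best precision available after $T$ auctions per bidder is of order $1/\ln T$ in the first case and $N\ln\ln T/\ln T$ in the second. In contrast, a switch function that favors small regrets leads to the bid $v$ in time polynomial in $1/\varepsilon$, for fixed $N$.

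### 1.1 Related Literature

The closest work is Proposition 4.11 of Saran and Serrano (2010), together with their earlier paper (2007) and the later published version (2014). The proposition fixes the grid and the population and sends the switch probabilities to zero. Its robustness to positive switch probabilities is supported there by simulations. Our upper bound uses the two moves on which its proof rests: a drop to a very low bid after meeting low rivals, and a rise after a narrow loss. We know of no earlier bound on the speed of this process, nor of a classification of its limits across switch functions.

Minimax regret originates with Savage (1951). Hyafil and Boutilier (2004) and Halpern and Pass (2012) develop it as a solution concept for games and mechanisms. Ockenfels and Selten (2005) explain experimental bids by a static balance of upward and downward regrets. Other work on learning in first-price auctions considers bidders who accumulate payoffs over time (Feng et al. (2021), Kolumbus and Nisan (2022)) or follow payoff gradients (Ahunbay, Zheng and Lin (2026), Bürgermeister et al. (2026)). Those rules lie outside the class studied here.

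Bergin and Lipman (1996) show that unrestricted state-dependent mutation rates can select any long-run outcome of the unperturbed process. Our first result shows how little freedom remains when rates depend on regret alone. Ellison (1993) drew attention to the waiting times behind stochastic stability. Kreindler and Young (2013) show that, in coordination games, non-vanishing noise can make selection fast in large populations. Our lower bound limits this remedy in the auction.

### 1.2 Plan of the Paper

Section 2 sets up the model. Section 3 identifies the attainable bidding functions, and Section 4 bounds the time needed to learn them. Section 5 discusses the scope of the results. All proofs are in Section 6.

## 2 Ex-Post Regret Learning

Fix a number of positions $N\ge2$ and a constant $L\ge2$. Valuations and bids lie in $Z=\{0,\delta,2\delta,\dots,1\}$. Each position $i$ has a population of $M$ bidders, of whom a share $p_i(v)\in[\delta/L,L\delta]$ has valuation $v$. The shares may differ across positions. We call $(\delta,M,p)$ a *market*. A state $\sigma$ lists the fraction $\sigma_i(v,b)$ of the bidders with position $i$ and valuation $v$ who currently bid $b$.

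In each period, one bidder is drawn uniformly and independently from each position. These bidders play a first-price auction in which ties are broken by a fair lottery. Each of them then revises her bid, independently of the others.

- Her *regret* $\Delta$ for another bid $b'$ is the payoff that $b'$ would have earned against the same opposing bids, in expectation over any tie, minus her realized payoff.
- If $\Delta>0$, she switches to $b'$ with probability $q(\Delta)>0$.
- If $\Delta\le0$, she switches to $b'$ by mistake with probability $\alpha\ge0$.
- For all valuations and bid profiles, these probabilities sum to less than one.

This is the random matching process of Saran and Serrano (2010). A *round* consists of $M$ periods, so a bidder takes part in one auction per round on average.

**Definition 2.1.** The rule $(q,\alpha)$ is *admissible* if $\alpha\le\delta^{N+1}q(\delta)$ and
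$$q(\Delta)\le\max\{q(z): z\in Z,\ 0<z<\Delta+\delta\}\quad\text{for all }\Delta\in(0,1].$$

The displayed condition only restricts $q$ at off-grid regrets, which arise from ties. It holds if $q$ is nondecreasing. It also holds if $q$ is chosen arbitrarily on the grid and interpolated linearly, with $q(\Delta)\le q(\delta)$ below $\delta$.

**Remark:** The perturbed process of Saran and Serrano (2010) is admissible on all sufficiently fine grids. There $q(\Delta)=\rho^{1/\Delta}$ and $\alpha=\rho^{1/\gamma}$, with $\gamma$ below every positive regret. The regret $\delta/N$ occurs, so $\alpha\le q(\delta)^2$. A bidder who bids 1 against zeros has the regrets $\delta,\dots,1-\delta$, and their switch probabilities sum to less than one. This forces $\rho^2<4\delta$. Hence $q(\delta)\le(4\delta)^{1/(2\delta)}\le\delta^{N+1}$ for small $\delta$.

A *bidding function* is a continuous, strictly increasing $\beta:[0,1]\to[0,1]$ with $\beta(v)\le v$.

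**Definition 2.2.** A state is *$\varepsilon$-close* to $\beta$ if
$$\sum_b\sigma_i(v,b)\,(b-\beta(v))^2\le\varepsilon^2\quad\text{for all } i \text{ and } v.$$
The process *learns $\beta$ to precision $\varepsilon$ in $T$ rounds* if the following holds from every initial state in which nobody bids above her valuation: in each period $t\ge TM$, the state is $\varepsilon$-close to $\beta$ with probability at least $1-\varepsilon^N$.

If the process learns $\beta$ in this sense, time averaging yields an invariant distribution that gives the $\varepsilon$-close states probability at least $1-\varepsilon^N$.

## 3 Long-Run Behavior under Arbitrary Switch Functions

**Definition 3.1.** A bidding function $\beta$ is *attainable* if there is a sequence of markets with $\delta\to0$, with admissible rules and invariant distributions, such that for every $\varepsilon>0$ the probability of being $\varepsilon$-close to $\beta$ tends to one.

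The rules may vary freely along the sequence and may depend on the market. The populations need not grow relative to the grid.

**Proposition 3.2.** *A bidding function is attainable if and only if it is $\beta(v)=v/2$ or $\beta(v)=v$. Only the first is attainable with nondecreasing switch functions.*

The intuition is that all valuation types share the function $q$. Suppose that, in the limit, regrets near some level $a>0$ carry non-negligible weight relative to all smaller regrets. A winner who bids more than $a$ then sometimes drops by $a$. A loser whose margin exceeds $a$ sometimes jumps to the bid that leaves her a margin of $a$. Play can remain concentrated only if still larger regrets undo these moves quickly. When all types are considered together, just two possibilities survive. Either no level in $(0,1)$ carries such weight, which gives $v$, or every level in $(0,1/2)$ does, which gives $v/2$.

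**Corollary 3.3.** *Let $F$ be a distribution on $[0,1]$ with density in $[1/L,L]$. The symmetric Bayesian equilibrium of the first-price auction with $N$ independent valuations drawn from $F$ is attainable if and only if $N=2$ and $F$ is uniform.*

## 4 The Speed of Learning

Define
$$\Psi_N(\varepsilon)=\begin{cases}1/\varepsilon & \text{if } N=2,\\[2pt] (N/\varepsilon)\ln(1/\varepsilon) & \text{if } N\ge3.\end{cases}$$
Below, $c_0$ and $C_0$ are positive constants that depend only on $L$. "Small $\varepsilon$" means below a threshold that depends only on $N$ and $L$.

### 4.1 A Lower Bound for Half-Value Bidding

**Proposition 4.1.** *Let $\varepsilon$ be small. Consider any market with $\delta\le\varepsilon$ and any admissible rule.*

1. *Suppose that some invariant distribution gives probability at least $1-\varepsilon^N$ to the states that are $\varepsilon$-close to $v/2$. Then, in every state, a bidder with valuation at most $1/4$ who is not overbidding changes her bid with probability at most $e^{-c_0\Psi_N(\varepsilon)}$ per auction.*
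2. *If the process learns $v/2$ to precision $\varepsilon$ in $T$ rounds, then $T\ge e^{c_0\Psi_N(\varepsilon)}$.*

The first part shows that the delay is not caused by an unfortunate initial state. Any rule that is precise in the long run almost freezes the bidders with low valuations.

The idea is as follows. To keep type $v$ within $\varepsilon$ of $v/2$, regrets slightly above $v/2$ must be acted upon much more often than regrets slightly below it. This must hold for every $v$, so these factors multiply across about $1/\varepsilon$ scales. Switch probabilities cannot exceed one, so they must be exponentially small at the bottom.

The size of each factor depends on $N$. A nearly maximal upward regret needs the best rival to bid just above one's own bid, which has probability of order $\varepsilon$. A nearly maximal downward regret needs *all* rivals to bid near zero, which has probability of order $\varepsilon^{N-1}$. With two bidders these orders agree, and a constant factor is enough. With more bidders, $q$ must make up a factor of order $\varepsilon^{-(N-2)}$ at each scale.

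### 4.2 A Matching Upper Bound

**Proposition 4.2.** *For small $\varepsilon$ there is $h\in(0,\varepsilon)$, depending only on $\varepsilon$, $N$ and $L$, with the following property. Let $\delta\le h$, $\alpha=0$ and*
$$q(\Delta)=\tfrac{\delta}{2}\,e^{(\Delta-1)/h}.$$
*For all sufficiently large $M$ and all shares $p$, the process learns $v/2$ to precision $\varepsilon$ in $e^{C_0\Psi_N(\varepsilon)}$ rounds.*

The main difficulty is that a bidder raises her bid only after losing. A gap in the distribution of opposing bids could therefore trap her far below $v/2$. We exclude gaps by following two groups of bidders in different positions at once. Whenever they meet, one of them loses and has a reason to move up.

Let $T^*(\varepsilon)$ be the infimum of the times in which $v/2$ can be learned to precision $\varepsilon$, over all markets with $\delta\le\varepsilon$ and all admissible rules. The two propositions give the following.

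**Corollary 4.3.** *For small $\varepsilon$, $\;c_0\Psi_N(\varepsilon)\le\ln T^*(\varepsilon)\le C_0\Psi_N(\varepsilon)$.*

### 4.3 Truthful Bidding

**Proposition 4.4.** *Let $\varepsilon$ be small, $h=(\varepsilon/14)^{N+2}$, $\delta\le h^2$ and $\alpha=0$. Let $q(\Delta)=\delta/2$ for $\Delta\le h$, and $q(\Delta)=\delta h^2/2$ otherwise. For all sufficiently large $M$ and all shares $p$, the process learns $\beta(v)=v$ to precision $\varepsilon$ in $2(14/\varepsilon)^{2N+4}$ rounds.*

Under this rule, winners lower their bids in small steps, while losers jump almost to their valuations.

**Remark:** In Propositions 4.2 and 4.4, the failure probability $\varepsilon^N$ can be replaced by any positive number, at the cost of a larger $M$ and no extra rounds.

## 5 Conclusion

Half-value bidding does not depend on the particular functional form $\rho^{1/\Delta}$. It is the only bidding function attainable by admissible rules with nondecreasing switch functions. However, no admissible rule reaches it in less than exponential time, and we have found the order of the optimal exponent.

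The results use a single switch function that is the same for all valuations and all dates. They do not cover rules that change over time, rules that measure regret relative to the valuation, or switch functions with off-grid spikes. We have not determined the leading constant in Corollary 4.3.

## 6 Proofs

Throughout, $c$ and $C$ are positive constants that depend only on $N$ and $L$ and may change from line to line. The variable $z$ in a sum ranges over $Z\setminus\{0\}$. Write $Q(I)=\sum_{z\in I}q(z)$ and $Q(x)=Q((0,x])$. Given a state and a bidder, $H$ denotes the highest opposing bid in her auction. Probabilities of moves are per auction in which she takes part.

Consider a bidder with valuation $v$ and bid $b\le v$. Her positive regrets are as follows.

- If she loses, she has regret $v-b'$ for each $b'\in(H,v)$. She may also have a regret of at most $v-H$ for the tying bid $H>b$.
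- If she wins, she has regret $b-b'$ for each $b'\in(H,b)$. She may also have a regret of at most $b-H$ for the tying bid $H<b$.

In particular, regret never leads her to overbid. A winner has regret $b-b'$ for $b'\in(H,b)$ even if she is overbidding.

**Lemma 6.1.** *Under an admissible rule, a bidder makes a mistake with probability at most $\delta^Nq(\delta)$. If $b\le v$, regret moves her up to some bid $b'\ge v-y$ with probability at most*
$$2\sum_{z\le y}q(z)\Pr(b\le H\le v-z)\le2Q(y),$$
*and moves her down with probability at most*
$$2\sum_{z\le b}q(z)\Pr(H\le b-z)\le2Q(b).$$

*Proof:* There are $1/\delta$ other bids, which gives the first claim. Upward moves to non-tying bids contribute at most one copy of the first sum. By admissibility, an upward move to the tying bid $H$ has conditional probability at most $\sum_{z\le v-H}q(z)$. Averaging over $H\ge\max\{b,v-y\}$ gives at most a second copy. The downward bound follows in the same way, with $b-H$ in place of $v-H$. $\square$

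**Lemma 6.2.** *Let $\delta\le\varepsilon$, and let the state be $\varepsilon$-close to $v/2$. The bid of a random member of any position lies in an interval of length $x$ with probability at most $15L(x+\varepsilon)$. If the interval lies in $[0,1/2]$ and $x\ge5\varepsilon$, the probability is at least $x/(20L)$. Consequently, for $0\le x\le y$,*
$$\Pr(H\le y)\le C(y+\varepsilon)^{N-1},\qquad \Pr(x\le H\le y)\le C(y-x+\varepsilon)(y+\varepsilon)^{N-2},$$
*and $\Pr(x<H<y)\ge c(y-x)y^{N-2}$ whenever $x+5\varepsilon\le y\le1/2$.*

*Proof:* Types with $v/2$ within $\varepsilon$ of the interval have share at most $L(2x+5\varepsilon)$. For $n\ge1$, types at a distance in $(n\varepsilon,(n+1)\varepsilon]$ have share at most $6L\varepsilon$. By Chebyshev's inequality, they bid in the interval with probability at most $n^{-2}$. Summing gives the upper bound.

Next take an open interval of length $5\varepsilon$ in $[0,1/2]$. Types with $v/2$ in its closed middle fifth have share at least $\varepsilon/L$, and at least $3/4$ of them bid in the interval. An interval of length $x\ge5\varepsilon$ contains at least $x/(10\varepsilon)$ disjoint intervals of this kind, which gives the lower bound. The bounds on $H$ follow from independence across positions. $\square$

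Fix a position, a valuation $v$ and a set of bids $W$. The *flow* out of $W$ is the sum over $b\in W$ of $\sigma_i(v,b)$ times the probability of moving from $b$ to a bid outside $W$. The flow into $W$ is defined likewise. The expected one-period change in $\sigma_i(v,W)$ is the net inflow divided by $M$. Hence, *under an invariant distribution, the expected flows into and out of $W$ are equal.* We call this flow balance.

**Proof of Proposition 3.2:** Propositions 4.2 and 4.4, whose proofs do not use the present result, show that both functions are attainable. The first uses increasing switch functions.

Conversely, let $\beta$ be attainable along a sequence indexed by $n$. Pass to a subsequence along which $Q_n(y)/Q_n(x)$ converges in $[1,\infty]$ for all rationals $0<x<y$. Call $a>0$ *active* if this limit exceeds one whenever $x<a<y$. The set of active points is closed in $(0,\infty)$. We use two facts.

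- (F1) If $a$ is active and $0<x<a<y$, then $\liminf Q_n((x,y])/Q_n(y)>0$.
- (F2) If $0<x\le y$ and $[x,y]$ has no active point, then $Q_n(y)/Q_n(x)\to1$.

The first follows from the definition. The second follows by covering $[x,y]$ with finitely many rational intervals whose ratios tend to one.

Fix $v\in(0,1)$ and grid points $v_n\to v$. Put $b=\beta(v)>0$ and $s=s(v)=v-b$. We claim that
$$Q_n((x,y])=o\big(Q_n(y)+Q_n(v-x+\eta)\big)\quad\text{if }0\le x<y<s\text{ and }\eta>0, \tag{1}$$
$$Q_n((x,y])=o\big(Q_n(s+x)\big)\quad\text{if }0<x<y<b. \tag{2}$$

For (1), apply flow balance to type $v_n$ and $W=\{v_n-z:z\in(x,y]\}$. For large $n$, this set lies a fixed distance above $b$. With probability tending to one, almost all bidders of type $v_n$ bid near $b$. The types slightly above $v$ bid strictly between $b$ and $W$, because $\beta$ is continuous and strictly increasing. So a loss to a bid below $W$ has probability bounded away from zero, and the expected inflow is at least a fixed positive multiple of $Q_n((x,y])$. The expected mass of $W$ tends to zero. By Lemma 6.1, each bidder in $W$ leaves with probability at most $3Q_n(y)+2Q_n(v-x+\eta)$. This proves (1).

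For (2), take $W=[0,b-x/2]$. For any fixed $\eta>0$, the event $H<\eta$ has probability bounded away from zero, since $\beta$ is continuous and $\beta(0)=0$. If $\eta$ is small, on this event a bidder near $b$ regrets every reduction $z\in(x,y]$, and each such reduction takes her into $W$. So the expected inflow is again at least a fixed positive multiple of $Q_n((x,y])$. The expected mass of $W$ tends to zero. Leaving $W$ requires a mistake or an upward move to a bid above $b-x/2$, which has total probability at most $3Q_n(s+x)$ for large $n$. This proves (2).

We draw four consequences. In each, $\eta>0$ is sufficiently small.

(i) *If $s>0$, then $[s,v]$ contains an active point.* Otherwise $[s-\eta,v+\eta]$ contains none. But (1) with $x=0$ and $y=s-\eta$ gives $Q_n(s-\eta)=o(Q_n(v+\eta))$, contradicting (F2).

(ii) *No point of $(v/2,s)$ is active.* If $a$ were such a point, (1) with $x=a-\eta$ and $y=a+\eta$ would give $Q_n((x,y])=o(Q_n(y))$, contradicting (F1).

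(iii) *If $a<\min\{s,v/2\}$ is active, then $(a,v-a]$ contains an active point.* Otherwise (F2) gives $Q_n(v-a+2\eta)/Q_n(a+\eta)\to1$. Then (1) with $x=a-\eta$ and $y=a+\eta$ again contradicts (F1).

(iv) *If $b>v/2$, then no point of $(0,b)$ is active.* Suppose $a$ is such a point. Since $s<b$, we can choose $0<x<a<y<b$ with $s+x<y$. Then (2) contradicts (F1).

Let $a_0$ be the infimum of the active points, with $a_0=\infty$ if there are none.

*Case 1: $a_0>0$.* By (i), $\beta(v)=v$ for $v<\min\{a_0,1\}$. If $a_0<1$, then $a_0$ is active and $\beta(a_0)=a_0$. For $v$ slightly above $a_0$ we then have $\beta(v)>a_0>v/2$, contradicting (iv). So $a_0\ge1$, and $\beta(v)=v$ everywhere.

*Case 2: $a_0=0$.* By (iv), $s(v)\ge v/2$ for all $v\in(0,1)$. Suppose some point of $(0,1/2)$ is not active. Then there are an active $a<1/2$ and $\eta>0$ such that $(a,a+\eta)$ has no active point. Any $v<1$ in $(2a,2a+\eta)$ contradicts (iii). So every point of $(0,1/2)$ is active, and (ii) gives $s(v)\le v/2$. Thus $\beta(v)=v/2$.

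Finally, if each $q_n$ is nondecreasing, then $\lim Q_n(y)/Q_n(x)\ge y/x$ for rationals $0<x<y\le1$. Hence Case 2 applies. $\square$

**Proof of Corollary 3.3:** With $G=F^{N-1}$, the equilibrium is $\beta(v)=v-\int_0^vG(u)\,du/G(v)$. This is a bidding function, and it lies strictly below $v$ for $v>0$. It equals $v/2$ if and only if $2\int_0^vG=vG(v)$ for all $v$, that is, $G(v)=v$. Since $F(v)\le Lv$, this holds exactly when $N=2$ and $F$ is uniform. $\square$

**Proof of Proposition 4.1:** Take an invariant distribution as in part 1, and call a state close if it is $\varepsilon$-close to $v/2$. Put $w_j=Q(((j-1)\varepsilon,j\varepsilon])$, which is positive when $j\varepsilon\le1$.

*Step 1: a local inequality.* There is $A=A(N,L)$ with the following property. For all integers $j\ge1$ and $r\ge7$ such that $r^2\varepsilon\le1$ and $J:=j+3r+1\le1/(2\varepsilon)$,
$$r^3(j+r)^{N-2}w_j\le A\Big[(j+r)^{N-2}\sum_{l=r}^{j-1}l\,w_{j-l}+\sum_{l=0}^{J-1}(l+1)^{N-1}w_{J-l}\Big]. \tag{3}$$

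To prove this, choose $v\in Z$ with $2(j+r)\varepsilon\le v<2(j+r)\varepsilon+\delta$, and let
$$W=\{v-z:\ z\in Z,\ z>0,\ (j-r)\varepsilon<z\le j\varepsilon\}.$$
Every bid in $W$ is below $v$ and lies in $[v/2+r\varepsilon,\,J\varepsilon]$.

In a close state, at least $3/4$ of the type-$v$ bidders bid below $v/2+2\varepsilon$. If $v/2+2\varepsilon<H<v/2+r\varepsilon$, such a bidder loses and has regret $z$ for the bid $v-z\in W$, for every grid point $z\in((j-1)\varepsilon,j\varepsilon]$. By Lemma 6.2, the expected inflow is therefore at least
$$c\,r(j+r)^{N-2}\varepsilon^{N-1}w_j.$$

In a close state, $W$ has mass at most $r^{-2}$. By Lemmas 6.1 and 6.2, regret takes a bidder out of $W$ upward with probability at most
$$C\varepsilon^{N-1}(j+r)^{N-2}\sum_{l=r}^{j-1}l\,w_{j-l}.$$
Here we used that a regret $z$ counted in $w_{j-l}$ satisfies $v-z-b\le(l+1)\varepsilon$ for $b\in W$. Similarly, regret moves her downward with probability at most
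$$C\varepsilon^{N-1}\sum_{l=0}^{J-1}(l+1)^{N-1}w_{J-l},$$
because a regret $z$ counted in $w_{J-l}$ satisfies $b-z\le(l+1)\varepsilon$.

States that are not close, together with mistakes, add at most $5\varepsilon^NQ(J\varepsilon)\le5r^{-2}\varepsilon^{N-1}\sum_{l=0}^{J-1}w_{J-l}$ to the expected outflow. Flow balance now gives (3).

*Step 2: global growth.* We compare $(w_j)$ with a reference sequence and look at the index where the ratio is largest. This device is classical (Pólya (1923)). Let $B=2^N(N-1)!$, and fix an integer $R\ge\max\{7,\,2A(1+e^{17}B)\}$. Define
$$\theta=\frac{(N-2)\,\varepsilon\ln(1/\varepsilon)}{100},\qquad \varphi_k=\frac kR+\theta k^2,\qquad n=\Big\lfloor\frac1{2\varepsilon}\Big\rfloor.$$
Let $j$ maximize $w_ke^{-\varphi_k}$ over $1\le k\le n$. We claim that $j\ge n-3R$.

Suppose not. Then (3) applies for $r=7$ and $r=R$, with $J\le n$. Put $g=1/R+\theta j$. For small $\varepsilon$,
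$$\varphi_j-\varphi_{j-l}\ge gl,\qquad \varphi_J-\varphi_{J-l}\ge gl,\qquad \varphi_J-\varphi_j\le8rg+1,$$
for all $l$ that occur in (3). So $w_{j-l}\le w_je^{-gl}$ and $w_{J-l}\le w_je^{8rg+1-gl}$. Since $g\ge1/R$,
$$\sum_{l\ge1}le^{-gl}\le R^2,\qquad \sum_{l\ge0}(l+1)^{N-1}e^{-gl}\le\frac{(N-1)!}{(1-e^{-1/R})^N}\le BR^N.$$
Thus (3) implies
$$r^3\le A\sum_{l\ge r}le^{-gl}+ABR^Ne^{8rg+1}(j+r)^{2-N}. \tag{4}$$

If $g\le2/R$, take $r=R$. Then (4) gives $R^3\le A(1+e^{17}B)R^2$, contrary to the choice of $R$. This settles the claim for $N=2$, where $g=1/R$.

If $g>2/R$, then $N\ge3$ and $j>1/(R\theta)\ge\varepsilon^{-1/2}$ for small $\varepsilon$. Choose $K=K(N,L)$ with $A\sum_{l\ge7}le^{-Kl}\le1$. There are two subcases.

- If $g\le K$, take $r=R$. The first term on the right of (4) is at most $R^3/2$. The second is at most $C\varepsilon^{(N-2)/2}$.
- If $g>K$, take $r=7$. The first term is at most 1. Since $g\le1+(N-2)\ln(1/\varepsilon)/200$, the second is at most $C\varepsilon^{(0.5-0.28)(N-2)}$.

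In both subcases (4) fails for small $\varepsilon$. This proves the claim.

*Step 3: conclusion.* A bidder who bids 1 against zeros has the regrets $\delta,\dots,1-\delta$, so $w_j\le Q(1-\delta)<1$. Let $n'=\lceil1/(4\varepsilon)\rceil$. For small $\varepsilon$ we have $j\ge0.49/\varepsilon$ and $n'\le0.26/\varepsilon$. By the choice of $j$,
$$Q(1/4)\le n'e^{\varphi_{n'}-\varphi_j}\le\exp\Big(-\frac1{5R\varepsilon}-\frac{(N-2)\ln(1/\varepsilon)}{600\,\varepsilon}\Big). \tag{5}$$
By Lemma 6.1, a bidder with $b\le v\le1/4$ moves with probability at most $5Q(1/4)$. For $N=2$, the constant $R$ depends only on $L$. For $N\ge3$, we have $N-2\ge N/3$. So (5) proves part 1, with $c_0=\min\{1/(6R(2,L)),\,1/2000\}$.

For part 2, an invariant distribution as in part 1 exists, so (5) holds. Start from the state in which everybody bids her valuation, and fix a type $v\in[1/8,1/4]$ in some position. In a close state, at least half of these bidders have moved. So in period $t=\lceil TM\rceil$, the expected fraction who have moved is at least $1/4$. That fraction is also at most $5Q(1/4)\,t/M$. Hence $T\ge1/(20Q(1/4))-1$, and (5) gives the result. $\square$

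The remaining proofs use the *mean dynamic*. This is the differential equation, with time measured in rounds, in which each $\sigma_i(v,b)$ changes at the rate inflow minus outflow. With $\alpha=0$, both the process and the mean dynamic preserve the absence of overbidding.

We use the standard deterministic approximation (Kurtz (1970), Benaïm and Weibull (2003)). Fix $\delta$, $q$ and $T$. As $M\to\infty$, the distance between the state after $\lceil TM\rceil$ periods and the solution at time $T$ from the same initial state tends to zero in probability, uniformly in the initial state and in $p$. The approximation applies because the shares $p_i(v)\sigma_i(v,b)$ have increments of size $O(1/M)$, whose conditional means are $1/M$ times a fixed polynomial in these shares.

It is therefore enough to show that every solution without overbidding is $\varepsilon/2$-close to the target at time $T$. The Markov property, applied $\lceil TM\rceil$ periods earlier, then covers every later period.

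In a state without overbidding, a random member of any position bids at most $x\in[0,1]$ with probability at least $x/L$. We use this fact repeatedly.

**Proof of Proposition 4.2:** The rule is admissible, and its switch probabilities sum to at most $1/2$. Put
$$\lambda(x)=h^Ne^{(x-1)/h},\qquad \tau=e^{2/h}.$$
A half-open interval of length $h$ in $[0,1]$ contains between $h/(2\delta)$ and $2h/\delta$ grid points. For small $h$, we have $\lambda(0)\tau=h^Ne^{1/h}\ge 1$ and $e^{-c\lambda(0)\tau}\le e^{-2/h}$.

Say that a state has property $P(\Lambda)$ if it is $\Lambda h$-close to $v/2$ and, for every position, $\Pr(H\in I)\le\Lambda h^{N-1}$ for all intervals $I$ of length $h$. Every state has property $P(h^{1-N})$. The following lemma improves on any such bound.

**Lemma 6.3.** *There is $\Lambda_0(N,L)\ge e$ such that the following holds for small $h$ and $\Lambda\ge\Lambda_0$. If a solution without overbidding has property $P(\Lambda)$ at all times $t\ge t_0$, then it is $42h\ln\Lambda$-close to $v/2$ at all times $t\ge t_0+3\tau$.*

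*Proof:* Put $\ell=h\ln\Lambda\ge h$, so that $\lambda(x+\ell)=\Lambda\lambda(x)$. We take $\Lambda_0$ large enough to absorb the constants below. Since $q$ is increasing, a move from $b$ up to $b'$ has probability at most $q(v-b')\Pr(b\le H\le b')$. A move down to $b'$ has probability at most $q(b-b')\Pr(H\le b')$.

*Step 1: high bids.* Fix a position and a type $v$. Let $x=v/2+yh$ with $2\le y\le1/h$, and let $u$ be the fraction of these bidders who bid above $x$.

When $H\le h$, each such bidder has regret at least $x-2h$ for all bids in $(h,2h]$. So the outflow is at least $c\lambda(x)u$.

By $P(\Lambda)$, we have $\Pr(b\le H\le b')\le\Lambda h^{N-1}(1+(b'-b)/h)$. For $b'>x$, the average of $(b'-b)_+$ over the type's bids $b$ is at most $b'-v/2+\Lambda h$. Summing over $b'>x$ bounds the inflow by
$$C\Lambda(y+\Lambda)\lambda(v-x)=C\Lambda(y+\Lambda)e^{-2y}\lambda(x).$$
For $t\ge t_0+\tau$, it follows that $u\le C\Lambda(y+\Lambda)e^{-2y}+e^{-2/h}$. Hence
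$$\Pr(b>v/2+yh)\le\Lambda^3e^{-3y/2}\quad\text{for all }y\ge0, \tag{6}$$
where $b$ is the bid of a random bidder of this type. The cases $y<2$ and $y>1/h$ are trivial. In particular,
$$\Pr(b>v/2+3\ell)\le\tfrac14,\qquad \mathbb E\,e^{(b-v/2)/h}\le\Lambda^2+\int_{2\ln\Lambda}^\infty\Lambda^3e^{-y/2}\,dy=3\Lambda^2.$$

*Step 2: downward moves.* A bidder at $b$ moves down with probability at most
$$\sum_{b'<b}q(b-b')\,\Lambda h^{N-1}(1+b'/h)\le C\Lambda\lambda(b).$$
Average over $b$ using Step 1. For $t\ge t_0+\tau$, the total downward flow of type $v$ is at most
$$C\Lambda^3\lambda(v/2)\le\lambda(v/2+4\ell). \tag{7}$$

*Step 3: no gaps.* We show that for $t\ge t_0+2\tau$ and $0\le x\le1/2-31\ell$, a share of at least $h/(4L)$ of each position bids in $(x,x+34\ell]$.

Fix two distinct positions. Let $S_1$ consist of the bidders in the first position with $v/2\in(x+30\ell,\,x+30\ell+h]$. Let $S_2$ consist of the bidders in the second with $v/2\in(x+19\ell,\,x+19\ell+h]$. Each group has share at least $h/L$ of its position. Let $m_k$ be the fraction of $S_k$ that bids at most $x$. By (7), the inflow to each $m_k$ is at most $\Phi:=\lambda(x+35\ell)$.

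Draw independent bidders from $S_1$ and $S_2$, with bids $b_1$ and $b_2$. By Step 1, the event that $b_1\le x$ and $b_2\le x+23\ell$ has probability at least $3m_1/4$. The other $N-2$ positions all bid at most $x+h$ with probability at least $(h/L)^{N-2}$. On these events, one of the following occurs.

- If $b_2\ge b_1$, the first bidder loses with probability at least $1/2$. She then has regret at least $x+36\ell$ for every bid in $(x+23\ell,\,x+23\ell+h]$.
- If $b_2<b_1$, the second bidder bids at most $x$ and loses. She has regret at least $x+36\ell$ for every bid in $(x+h,\,x+2h]$.

A member of either group meets a member of the other with probability at least $h/L$. So the outflows from $m_1$ and $m_2$ sum to at least $c\,m_1\lambda(x+36\ell)=c\Lambda\Phi m_1$. Therefore
$$\dot m_1\le\Phi,\qquad \dot m_1+\dot m_2\le2\Phi-c\Lambda\Phi m_1.$$

Suppose that $m_1(t)>1/2$. Then $m_1>1/4$ throughout the preceding interval of length $1/(4\Phi)\le\tau$. Over this interval, $m_1+m_2$ changes by at most $1/2-c\Lambda/16<-2$, which is impossible. So $m_1(t)\le1/2$. By Step 1, at most a quarter of $S_1$ bids above $x+34\ell$. Hence at least a quarter of $S_1$ bids in $(x,x+34\ell]$, as required.

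*Step 4: low bids.* Fix a position and a type $v$. Let $x=v/2-yh\ge0$ with $yh\ge40\ell$, and let $m$ be the fraction of these bidders who bid at most $x$. The inflow is bounded by (7).

By Step 3, $H\in(x,x+34\ell]$ with probability at least $ch^{N-1}$. A bidder counted in $m$ then loses. She has regret at least $v/2+yh-35\ell$ for every bid in $(x+34\ell,\,x+34\ell+h]$. So the outflow is at least $c\lambda(v/2+yh-35\ell)\,m$. For $t\ge t_0+3\tau$, this gives
$$m\le C\Lambda^{39}e^{-y}+e^{-2/h}\le\Lambda^{40}e^{-y}.$$

Together with (6), this yields $\Pr(|b-v/2|>40\ell+yh)\le2e^{-y}$ for all $y\ge0$. The root mean square of $b-v/2$ is therefore at most $40\ell+2h\le42\ell$. $\square$

For $N\ge3$, take $h=\varepsilon/(200N\ln(1/\varepsilon))$ and apply the lemma once, with $\Lambda=h^{1-N}$. From time $3e^{2/h}$ on, the solution is $42(N-1)h\ln(1/h)$-close to $v/2$. This distance is at most $\varepsilon/2$ for small $\varepsilon$.

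For $N=2$, we iterate. By Lemma 6.2, a state that is $42h\ln\Lambda$-close has property $P(1260L\ln\Lambda)$. Enlarge $\Lambda_0$ so that $1260L\ln\Lambda\le\Lambda/2$ for all $\Lambda\ge\Lambda_0$. Each application of Lemma 6.3 then replaces $\Lambda$ by $\max\{\Lambda/2,\Lambda_0\}$. Starting from $\Lambda=1/h$, after at most $\log_2(1/h)+2$ applications the solution is $42h\ln\Lambda_0$-close. Take $h=\varepsilon/(84\ln\Lambda_0)$. The time used is at most $e^{3/h}$.

In both cases, the logarithm of the time is at most $C_0\Psi_N(\varepsilon)$, with $C_0$ depending only on $L$. $\square$

**Proof of Proposition 4.4:** The rule is admissible because $q$ is largest at $\delta$. Put $\eta=\varepsilon/14$, so that $h=\eta^{N+2}$. We use two properties of the rule.

First, the expected reduction of a bid in one auction is at most $2h^2$. Indeed, reductions of at most $h$ to non-tying bids, larger reductions to non-tying bids, and a reduction to the tying bid each contribute at most $h^2/2$.

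Second, a loser who faces $H<v-h$ moves into $[v-h,v)$ with probability at least $h/4$.

We begin by excluding gaps. Fix $x\in[0,1-5\eta]$ and two distinct positions. Let $S_1$ consist of the bidders in the first position with $v\in(x+4\eta,x+5\eta]$. Let $S_2$ consist of the bidders in the second with $v\in(x+2\eta,x+3\eta]$. Each group has share at least $\eta/(2L)$. Let $m_k$ be the average of $f(b)=(x+\eta-b)_+$ over $S_k$.

Suppose that bidders from the two groups meet, that $f(b_1)>0$, and that all other bids are at most $x+\eta$. If $b_2\ge b_1$, the first bidder loses with probability at least $1/2$. If $b_2<b_1$, the second bidder loses, and $f(b_2)\ge f(b_1)$. In either case the second property applies to the loser, and her move reduces her value of $f$ to zero. Hence
$$\dot m_1\le2h^2,\qquad \dot m_1+\dot m_2\le4h^2-c\eta^{N-1}h\,m_1.$$

Suppose that $m_1(t)>\eta/2$ at some $t\ge h^{-2}$. Then $m_1>\eta/4$ throughout the preceding interval of length $\eta/(8h^2)$. Over this interval, $m_1+m_2$ changes by at most $\eta/2-c/\eta<-2$, which is impossible. So $m_1\le\eta/2$, and at least half of $S_1$ bids above $x$. Thus, from time $h^{-2}$ on, a share of at least $\eta/(4L)$ of each position bids in $(x,x+5\eta]$.

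Now fix a position and a type $v\ge6\eta$. Put $x=v-6\eta$, and let $m$ be the type's average of $(x-b)_+$. From time $h^{-2}$ on, $H\in(x,v-\eta]$ with probability at least $c\eta^{N-1}$. Therefore
$$\dot m\le2h^2-c\eta^{N-1}h\,m.$$
At time $2h^{-2}$, this gives $m\le C\eta^3+\exp(-c\eta^{-3})\le\eta^2$. Since $(x-b)_+\le1$, the root mean square of $v-b$ is at most $6\eta+\sqrt m\le\varepsilon/2$. Types $v<6\eta$ satisfy the same bound because they do not overbid. $\square$
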